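# Matching Algorithms and Low-Degree Lower Bounds for Implanted Additive Biclusters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xiao, Wang, Liu, and Jiang showed that voting finds a noisy $k\times k$ additive bicluster in a random $n\times m$ matrix over $\{0,\dots,L-1\}$ once $k$ is of order $\sqrt{m\log m}$, for $m\le n<m^3$, a suitable fixed $L$, and a small noise rate $\theta$. We ask how much smaller $k$ can be. Suppose that $n$, $L$, and $1/(1-\theta)$ scale as powers of $m$, the last with exponent $\alpha>0$, and that both sides of the bicluster have size about $m^\beta$ with $\alpha<\beta<1$. We give an explicit threshold $\beta^*$. Above it, a polynomial-time algorithm recovers every additive bicluster exactly, with high probability. Below it, we construct random additive biclusters on which all estimators of degree at most a small power of $m$ fail. In one region the threshold size is $(nm^2)^{1/6}/(1-\theta)$, a rate caused by the bounded range of the entries. For fixed $L$ and $n\ge m^{1+\epsilon}$, we also show that estimators of degree $O(\log m)$ need $k=\Omega(\sqrt{m\log m})$, even without noise.

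**Key words:** additive bicluster, computational threshold, low-degree lower bound, probability model, voting.

## 1. INTRODUCTION

Biclustering looks for genes that behave coherently under a subset of conditions. A common notion of coherence is additivity: each expression level is a gene effect plus a condition effect. Xiao et al. (2008) analyzed a probabilistic model of this task. For suitable fixed parameters and $m\le n<m^3$, their voting algorithm succeeds when $k$ is at least a constant times $\sqrt{m\log m}$. We study the limits of their model, including the effects of the matrix shape, the alphabet, and the noise.

**The model:** Let $A$ be an $n\times m$ matrix with $n\ge m$, and let $L\ge2$. There are hidden sets $I_B$ of rows and $J_B$ of columns. On $I_B\times J_B$ there is a hidden pattern $B_{ij}=p_i+q_j\in\{0,\dots,L-1\}$, with integer *effects* $p_i,q_j$. Each position of $I_B\times J_B$ is independently *clean* with probability $\rho=1-\theta$, in which case $A_{ij}=B_{ij}$. All other entries are independent and uniform in $\{0,\dots,L-1\}$.

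**The problem:** Given $A,k,\theta,L$, find $I_B$ and $J_B$. We allow both sizes to lie in $[k/2,2k]$.

**Low-degree estimators:** A function of $A$ has *degree at most $D$* if it is a sum of arbitrary functions of at most $D$ entries each. This is coordinate degree (Hopkins, 2018; Kunisky, 2024). For a random instance and a row or column $o$, let $\sigma_o$ indicate that $o$ belongs to the bicluster. Following Schramm and Wein (2022), put

$$\mathrm{Corr}_D(o)=\sup_{\deg f\le D}\frac{E[f(A)\sigma_o]}{\sqrt{E[f(A)^2]\,E[\sigma_o]}}.$$

If this tends to zero, no estimator of degree $D$ has asymptotically smaller mean squared error than the constant $0$. Such a bound is unconditional for this class of estimators. For general efficient algorithms it is only evidence of hardness.

**Our results:** Let $m\to\infty$ with

$$n=m^{\nu+o(1)},\quad L=m^{\gamma+o(1)},\quad \rho=m^{-\alpha+o(1)},\quad k=m^{\beta+o(1)},\tag{1}$$

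where $\nu\ge1$, $\gamma\ge0$, and $0<\alpha<\beta<1$ are fixed. Write $x_+=\max(x,0)$. Define $\beta^*=\min(\beta_1,\beta_2,\beta_3)$, where

$$\begin{aligned}
\beta_1&=\min_{d=2,3,\dots}\Big\{d\alpha+\tfrac12\big(1-(d-1)\gamma\big)_+\Big\},\\
\beta_2&=\alpha+\max\Big\{\frac{\nu+2}{6},\ \frac{\nu+1-\gamma}{4}\Big\},\\
\beta_3&=\alpha\,\frac{s(\nu+\gamma)}{s\gamma+\nu-1},\qquad s=\lceil1/\gamma\rceil+1,
\end{aligned}$$

with $\beta_3=\infty$ if $\gamma=0$. For $\beta<\beta^*$, we construct random instances, with sides $(1+o(1))k$, on which degree $m^{\zeta}$ fails for some $\zeta>0$ (Theorem 3). For $\beta>\beta^*$, every pattern can be located in polynomial time (Theorem 9). All three terms are needed.

- For bounded $L$, $\nu\ge2$, and $\alpha<1/4$, the threshold is $\beta_1$, corresponding to $k=\sqrt m/(1-\theta)^2$. Voting with one reference row attains it.
- Near $(\nu,\gamma,\alpha)=(3/2,1/5,1/4)$, the threshold is $\beta_2$, corresponding to $k=(nm^2)^{1/6}/(1-\theta)$. The row effects of our hard instances span about a fraction $(m/n)^{1/3}$ of the alphabet. Constant row effects and widely spread row effects are both strictly easier.
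- At $(\nu,\gamma,\alpha)=(2,3/4,1/10)$, the threshold is $\beta_3=33/130$, far below the square-root scale.

Separately, for fixed $L$ and $n\ge m^{1+\epsilon}$, degree $O(\log m)$ fails below a constant times $\sqrt{m\log m}$ (Theorem 4). This matches the order of the guarantee of Xiao et al., including its logarithm. For implanted cliques, in contrast, Alon et al. (1998) removed the logarithm from the bound of Kučera (1995).

The closest work concerns planted dense subgraphs. The log-density threshold of Bhaskara et al. (2010) was matched by low-degree lower bounds for detection by Dhawan et al. (2025) and for estimation by Fu and Sohn (2026). Chlamtáč et al. (2017) used log-density methods in unbalanced bipartite graphs. Our term $\beta_3$ is of this type, but those models have no hidden effects. Hidden effects do appear in group synchronization, where Kunisky (2024) proved detection bounds for a fixed group with every vertex participating. Even et al. (2025) treat rectangular Gaussian block models, and a logarithm like that in Theorem 4 occurs in sparse PCA (d'Orsi et al., 2020). We know of no earlier determination of the threshold for additive biclusters.

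Our Lemma 1 adapts the orthogonal expansion method of Sohn and Wein (2025). Excluding rare dense subgraphs in an estimation bound is the idea of Fu and Sohn (2026). The new ingredients are the hard patterns, the optimization that yields $\beta^*$, and algorithms attaining $\beta^*$ for all patterns.

Section 2 constructs the hard instances, Section 3 analyzes them, and Section 4 gives the algorithms. Two technical proofs appear in the Appendix.

## 2. THE HARD INSTANCES

The construction is guided by a constraint on additive patterns. Let $W=\max p_i-\min p_i$, taken over $I_B$.

**Observation 1.** *Every row of $B$ avoids either the lowest $\lceil W/2\rceil$ values of the alphabet or the highest $\lceil W/2\rceil$ values.*

**Proof.** The rows with the extreme effects stay within the alphabet, so
$$p_i-\min p\le B_{ij}\le L-1-(\max p-p_i).$$
The two margins are integers with sum $W$. ■

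Thus a large spread shows in the histogram of a single row, while a small spread makes different rows similar. We keep the spread as a parameter.

**The distribution $\mathcal D_R$.** Let $1\le R\le L/2$ be an integer. Make the following choices independently.

1. Each row or column $w$ has $\sigma_w=1$ with probability $\delta_w$, equal to $k/n$ for rows and $k/m$ for columns.
2. Every $p_i$ is uniform in $\{0,\dots,R-1\}$, and every $q_j$ is uniform in $\{0,\dots,L-R\}$. Set $B_{ij}=p_i+q_j$ at all positions.
3. Each position has a coin with success probability $\rho$ and a uniform background value $N_{ij}$.

Let $\Gamma$ consist of the positions with $\sigma_i=\sigma_j=1$ and a successful coin. Set $A=B$ on $\Gamma$ and $A=N$ elsewhere.

**Characters.** We regard positions as edges of the complete bipartite graph on rows and columns. For a labeling $\xi$ of positions by $\mathbb Z_L$, put
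$$\chi_\xi(A)=\exp\Big(\frac{2\pi\mathrm i}{L}\sum\xi_{ij}A_{ij}\Big),\qquad \hat B(\xi)=E\chi_\xi(B).$$
The characters with support size at most $D$ span the functions of degree at most $D$.

Fix a root $o$. For a connected graph $H$ containing $o$, let $a$ and $b$ count its *non-root* rows and columns. Let $e$ count its edges and $b_1$ its non-root columns of degree one. We allow $H=\{o\}$ and use $0^0=1$.

**Observation 2.** *Under $\mathcal D_R$,*
$$\sum_{\operatorname{supp}\xi=E(H)}|\hat B(\xi)|^2\le 2^bL^{e-b}R^{-a}\Big(\frac{R-1}{L}\Big)^{b_1}.$$

**Proof.** The number $\hat B(\xi)$ is a product over vertices. Each factor is the Fourier coefficient of that vertex's effect, evaluated at the sum of its incident labels. Bound the modulus of the root factor by $1$. A spanning tree shows that the map from labelings of $E(H)$ to non-root sums is onto $\mathbb Z_L^{a+b}$. Its fibers therefore have size $L^{e-a-b}$.

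By Parseval's identity, the squared moduli sum to $L/R$ at a row and to $L/(L-R+1)\le2$ at a column. At a column of degree one the label sum is nonzero. Omitting the zero frequency leaves $(R-1)/(L-R+1)\le2(R-1)/L$. ■

## 3. ANALYSIS OF THE HARD INSTANCES

**Lemma 1.** *Let $k\le m/2$, and let $\mathcal E$ be an event determined by $\Gamma$. Let $\mathcal H$ consist of the connected graphs $H\ni o$ with at most $D$ edges for which $E(H)\subseteq\Gamma$ is compatible with $\mathcal E$. Under $\mathcal D_R$,*
$$\mathrm{Corr}_D(o)\le \Pr(\mathcal E^c\mid\sigma_o=1)^{1/2}+\Big(2\delta_o\sum_{H\in\mathcal H}\mathrm{wt}(H)\Big)^{1/2},$$
*where*
$$\mathrm{wt}(H)=\Big(\frac{2k}n\Big)^{2a}\Big(\frac{2k}m\Big)^{2b}\rho^{2e}L^{e-b}R^{-a}\Big(\frac{R-1}L\Big)^{b_1}.$$

**Proof.** Put $Y=\sigma_o\mathbf 1_{\mathcal E}$. Consider a connected $H\ni o$ with at most $D$ edges. Let $\mathcal F_H$ be generated by the $\sigma_w$ with $w\notin V(H)$ and the coins at positions disjoint from $V(H)$. Define
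$$h_H=E[Y\mathbf 1_{E(H)\subseteq\Gamma}\mid\mathcal F_H].$$
Dropping $\mathbf 1_{\mathcal E}$ gives $0\le h_H\le\rho^e\prod_{w\in V(H)}\delta_w$. Also, $h_H=0$ unless $H\in\mathcal H$. Set
$$\Psi=\sum_H\ \sum_{\operatorname{supp}\xi=E(H)}\hat B(\xi)\,h_H\,\overline{\chi_\xi(N)}\prod_{w\in V(H)}\frac{1-\sigma_w}{1-\delta_w}.$$

We claim that $E[\chi_{\xi'}(A)\Psi]=E[\chi_{\xi'}(A)Y]$ whenever $\xi'$ has support size at most $D$. Averaging over $N$ kills the term $(H,\xi)$ unless $\xi$ is the restriction of $\xi'$ to the complement of $\Gamma$. The last product vanishes if an edge of $\Gamma$ meets $V(H)$. So in a surviving term, $\xi$ and $\xi'$ agree at every position meeting $V(H)$. Hence $H$ is the component of $o$ in the support of $\xi'$, and $\xi$ is the restriction of $\xi'$ to it.

For this term, let $S$ be the support of $\xi'-\xi$. It does not meet $V(H)$, so the event $S\subseteq\Gamma$ lies in $\mathcal F_H$. By independence, the term contributes
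$$\hat B(\xi)\hat B(\xi'-\xi)\,E[h_H\mathbf 1_{S\subseteq\Gamma}]
=\hat B(\xi')\,E[Y\mathbf 1_{\operatorname{supp}\xi'\subseteq\Gamma}]
=E[\chi_{\xi'}(A)Y].$$
This proves the claim.

Consequently, $E[f\sigma_o]=E[f\Psi]+E[f\sigma_o\mathbf 1_{\mathcal E^c}]$ for every $f$ of degree at most $D$. The terms of $\Psi$ are orthogonal because they contain distinct characters of $N$. The last product in each term has second moment at most $2^{a+b+1}$. Observation 2 now gives
$$E|\Psi|^2\le2\delta_o^2\sum_{H\in\mathcal H}\mathrm{wt}(H).$$
The Cauchy–Schwarz inequality finishes the proof. ■

The next lemma is the source of the formula for $\beta^*$. For $\alpha<\beta'<\min(1,\beta^*)$, put
$$u=\beta'-\alpha,\qquad r=\beta'/\alpha,\qquad \eta=\min\{\gamma,(2u-1)_+\},$$
$$x=2\beta'-\nu-\gamma+\eta,\qquad y=2\beta'-1-\gamma,\qquad z=\gamma-2\alpha.$$

**Lemma 2.** *Let $H\ni o$ be connected with $b_1=0$. Suppose that every edge subset of $H$ meeting $v$ non-root vertices has at most $rv$ edges. Then $xa+yb+ze\le0$.*

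**Proof.** This is proved in the Appendix. ■

**Theorem 3.** *Assume (1) and $\beta<\beta^*$. There are $R=R(m)$ and $\zeta>0$ such that, under $\mathcal D_R$, $\mathrm{Corr}_D(o)\to0$ for $D\le m^\zeta$ and every row or column $o$.*

**Proof.** Fix $\beta<\beta'<\min(1,\beta^*)$ and use the notation above. Take $R=1$ if $\eta=\gamma$, and $R=\lfloor Lm^{-\eta}/2\rfloor$ otherwise. In both cases, $R=m^{\gamma-\eta+o(1)}$.

Let $\mathcal E$ be the event that every set of $e\le D$ edges of $\Gamma$ meets at least $e/r$ non-root vertices. A violating set has $v<e/r$ non-root vertices, all implanted. The expected number of such vertex sets is at most $(2k)^v$, and each supports at most $D^{2e}$ edge sets. Therefore
$$\Pr(\mathcal E^c\mid\sigma_o=1)\le\sum_{e\ge1}e\big((2k)^{1/r}D^2\rho\big)^e.$$
The base is at most $m^{-\alpha(1-\beta/\beta')+2\zeta+o(1)}$, so this tends to zero for small $\zeta$.

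There are at most $n^am^b(D+1)^{2e}$ graphs in $\mathcal H$ with given $(a,b,e,b_1)$. Write $v=a+b$. Since $e\le rv$, their total weight is at most
$$m^{\,xa+yb+ze-\eta b_1}\cdot m^{-(2\beta'-2\beta-2r\zeta-o(1))v},\tag{2}$$
with the $o(1)$ uniform over graphs.

If $R=1$, only graphs with $b_1=0$ have nonzero weight. Otherwise, each non-root column of degree one contributes $y+z-\eta=2u-1-\eta\le0$ to the first exponent. Deleting these columns leaves a graph covered by Lemma 2. So the first factor in (2) is at most $1$ for every graph of nonzero weight.

For each $v\ge1$ there are $O(v^3)$ parameter choices. For small $\zeta$, the total weight is therefore $1+o(1)$. As $\delta_o\le k/m\to0$, Lemma 1 applies. ■

For a fixed alphabet, the same lemma also captures the logarithm. Logarithms are natural.

**Theorem 4.** *Fix $L\ge2$ and $\epsilon,C>0$. There is $c>0$ with the following property. If $n\ge m^{1+\epsilon}$, $k\le c\sqrt{m\log m}$, and $D\le C\log m$, then $\mathrm{Corr}_D(o)\to0$ under $\mathcal D_1$, for every $\theta$ and every $o$.*

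**Proof.** Let $\mathcal E$ be the sure event. We have $\mathrm{wt}(H)\le(2k/n)^{2a}(2k/m)^{2b}L^e$, and there are at most $n^am^b/b!$ vertex sets. For $0<\tau\le1$,
$$\sum_{e\le D}\binom{(a+1)(b+1)}eL^e\le\tau^{-D}M^{b+1},\qquad M=(1+\tau L)^{a+1}.$$
For large $m$, we have $4k^2/n\le m^{-\epsilon/2}$. Summing over $b$ bounds the weight of all graphs with a given $a$ by
$$m^{-\epsilon a/2}\,\tau^{-D}M\,m^{4c^2M}.$$

Choose $a_0\ge1$ so that $C\log(L(a+1))\le\epsilon a/4$ for all $a\ge a_0$. For these $a$, take $\tau=1/(L(a+1))$, which gives $M\le3$ and $\tau^{-D}\le m^{\epsilon a/4}$. For $a<a_0$, take $\tau=1$. In both cases $M\le M_0=(1+L)^{a_0}$.

The total weight is thus $O(m^{4c^2M_0})$. Choose $c$ with $4c^2M_0\le1/4$. Since $\delta_o\le m^{-1/2+o(1)}$, Lemma 1 gives the result. ■

## 4. THE MATCHING ALGORITHMS

In this section we assume (1), fix arbitrary $I_B,J_B,B$, and write $u=\beta-\alpha$. We use the Chernoff bound
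$$\Pr(|X-EX|\ge t)\le2\exp\big(-t^2/(2EX+t)\big)$$
for a sum $X$ of independent indicators. The first algorithm extends the voting of Xiao et al. to several reference rows.

**Lemma 5.** *If $\beta>\beta_1$, then $I_B$ and $J_B$ can be found in polynomial time with probability $1-o(1)$.*

**Proof.** Choose $d\ge2$ with
$$\beta>d\alpha,\qquad 2(\beta-d\alpha)>1-(d-1)\gamma.\tag{3}$$
If $\gamma\le2\alpha$, both inequalities remain true for $d=2$. So we may assume that $d=2$ or $\rho L\to\infty$.

A *candidate* consists of distinct rows $i_1,\dots,i_d$ and residues $t_1=0,t_2,\dots,t_d$ modulo $L$. It is *correct* if all its rows lie in $I_B$ and $t_h\equiv p_{i_h}-p_{i_1}$ for all $h$. Column $j$ votes for it if the $d$ residues $A_{i_hj}-t_h$ coincide.

Condition on which of these $d$ entries are clean, and let $g$ be their number. For $g\le1$, the voting probability is $L^{1-d}$. For $g\ge2$, it is at most $L^{g-d}$, with equality for a correct candidate. An incorrect candidate gets no vote with $g=d$.

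A correct candidate therefore expects at least $mL^{1-d}+k\rho^d/4$ votes. An incorrect one expects at most
$$mL^{1-d}+2k\sum_{g=2}^{d-1}\binom dg\rho^gL^{g-d}=mL^{1-d}+o(k\rho^d).$$
Accept candidates with more than $mL^{1-d}+k\rho^d/8$ votes. By (3), each decision errs with probability $\exp(-m^{\Omega(1)})$. There are polynomially many candidates, so we obtain $I_B$ and its effects modulo $L$, up to a common shift.

Subtract these effects and count residues within each column of the rows $I_B$. Outside $J_B$, every count has mean $|I_B|/L$. Inside $J_B$, one mean is larger by at least $k\rho/4$. Since $k\rho^2=m^{\Omega(1)}$, thresholding the largest count finds $J_B$. ■

The other algorithms use a common test. From now on, $a(\cdot)$ and $b(\cdot)$ count *all* rows and columns of a graph or vertex set, $v=a+b$, and $e(\cdot)$ counts edges.

A *template* is a fixed connected bipartite graph $H$ with at least one edge, a root $o$, and a nonempty, efficiently listable set $\Xi$ of labelings $E(H)\to\mathbb Z_L\setminus\{0\}$. An embedding $\varphi$ of $H$ into the matrix transports $\xi$ to a labeling $\varphi\xi$. The template *fits* $B$ if $\operatorname{Re}\chi_{\varphi\xi}(B)\ge1/2$ for all $\xi\in\Xi$ and all embeddings into $I_B\times J_B$.

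For $Z\subseteq E(H)$, suppose that at most a fraction $m^{-\kappa(Z)+o(1)}$ of $\Xi$ takes any prescribed values on $Z$. Let $U$ be the set of non-root vertices all of whose edges lie in $Z$. For a subgraph $F\ni o$ with $Z\subseteq E(F)$, define
$$X(F,Z)=\alpha\big(e(F)+|Z|\big)-\beta\big(v(F)-1\big)+(\nu-\beta)a(U)+(1-\beta)b(U)-\kappa(Z).\tag{4}$$

**Lemma 6.** *Suppose that $X(F,Z)<0$ whenever $e(F)\ge1$. There is a polynomial-time test for the vertices on the root's side that, with probability $1-o(1)$, accepts no vertex outside the bicluster and, if the template fits $B$, accepts every vertex inside it. This also holds when $\beta\le\nu<1$.*

**Proof.** For a vertex $w$, put
$$T_w=\sum_{\varphi(o)=w}\ \sum_{\xi\in\Xi}\chi_{\varphi\xi}(A),\qquad \mu=k^{v(H)-1}\rho^{e(H)}|\Xi|.$$
A character with support $S$ has mean $\rho^{|S|}\chi(B)$ if $S\subseteq I_B\times J_B$, and mean zero otherwise. So $ET_w=0$ outside the bicluster. Inside it, $\operatorname{Re}ET_w=\Omega(\mu)$ if the template fits.

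Two terms $(\varphi,\xi)$ and $(\varphi',\xi')$ are independent unless they share an edge. Let $F$ be the preimage under $\varphi'$ of their intersection, and let $Z$ be the edges of $F$ where their labels agree. The support $S$ of $\varphi\xi-\varphi'\xi'$ has $2e(H)-e(F)-|Z|$ edges. It meets every vertex of the union except possibly $w$ and those of $\varphi'(U)$.

The covariance has modulus at most $2\rho^{|S|}$, and it vanishes unless $S\subseteq I_B\times J_B$. For each overlap pattern and each $Z$, the number of contributing embedding pairs is thus
$$O\big(k^{2v(H)-v(F)-1}(n/k)^{a(U)}(m/k)^{b(U)}\big).$$
There are at most $|\Xi|^2m^{-\kappa(Z)+o(1)}$ label pairs. Their total contribution is at most $\mu^2m^{X(F,Z)+o(1)}$. There are finitely many patterns, so $\operatorname{Var}T_w\le\mu^2m^{-c}$ for some $c>0$.

Now split the side opposite the root into $K$ random blocks, where $K$ is constant. With probability $1-o(1)$, each block has at least $k/(4K)$ implanted vertices, and the same estimates hold in every block. Accept $w$ if $\operatorname{Re}T_w>\mu/\log m$ in a majority of blocks.

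Different blocks use disjoint entries. By Chebyshev's inequality and independence, the error probability for $w$ is at most $2^K(m^{-c}\log^2m)^{K/2}$. A large $K$ permits a union bound over $w$. ■

**Lemma 7.** *The conclusion of Lemma 5 holds if $\beta>\beta_2$.*

**Proof.** Here $u>1/2>\alpha$, and we can choose $\eta\in[0,\gamma]$ with
$$\nu+1-4u<\eta<2u-1.$$
Put $Q=\min(L-1,\lfloor m^\eta\rfloor)=m^{\eta+o(1)}$. We combine two row tests.

*The cycle test.* Let $H$ be an oriented cycle of length $2\ell$. At each column $j$, choose $t_j\in\{1,\dots,Q\}$ and label its incoming and outgoing edges $t_j$ and $-t_j$. Let $\Xi$ consist of these labelings. Then $\kappa(Z)$ is $\eta$ times the number of columns meeting $Z$.

The column effects cancel in $\chi_{\varphi\xi}(B)$, leaving an angle of absolute value at most $2\pi\ell QW/L$. So the template fits if $W\le L/(2\pi\ell Q)$. If $Q=1$, the row effects also cancel, and it fits every $B$.

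Let $\iota=1$ if $F=H$ and $\iota=0$ otherwise. Then $v(F)-1\ge e(F)-\iota$, so
$$X(F,Z)\le\beta\iota+(\alpha-u)e(F)+(\nu-\beta)a(U)+(1-\beta)b(U)-\kappa(Z).$$
Divide the contributions other than $\beta\iota$ into disjoint groups.

- Take each row of $U$ with its two edges and its preceding column. This contributes at most $\nu+1-\eta-4u<0$.
- Take each remaining column of $U$ with its outgoing edge. This contributes at most $1-2u<0$.
- Each remaining edge of $F$ contributes $\alpha-u<0$.

Unused terms of $-\kappa(Z)$ are nonpositive. Every group has at most two edges, so $X(F,Z)\le\beta\iota-c\,e(F)$ with $c>0$ independent of $\ell$. For a large fixed $\ell$, Lemma 6 applies with either type of root.

*The histogram test.* Put $h=\lceil L/(4\pi\ell Q)\rceil$. In each row, count the entries among the lowest $h$ values, and separately among the highest $h$ values. Outside $I_B$, both means equal $mh/L$. If $W>L/(2\pi\ell Q)$, Observation 1 lowers one mean by at least $k\rho h/(2L)$ in every row of $I_B$.

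Accept a row if either count is below $(m-k\rho/4)h/L$. The Chernoff exponent is of order at least
$$\frac{(k\rho)^2h}{mL}\ge m^{2u-1-\eta-o(1)}=m^{\Omega(1)}.$$

With high probability, neither test accepts a wrong row, and at least one accepts all of $I_B$. Their union is therefore $I_B$.

Finally, apply the cycle test to the rows $I_B$, with a column as root and $Q=1$. Now $\nu$ is replaced by $\beta$ and $\eta$ by $0$, and the required inequality $4u>1+\beta$ holds. This finds $J_B$. We analyze this stage on the true set $I_B$ and add the failure probabilities, so no independence between stages is needed. ■

**Lemma 8.** *The conclusion of Lemma 5 holds if $\beta>\beta_3$.*

**Proof.** The Appendix constructs a template for Lemma 6. ■

Lemmas 5, 7, and 8 give the counterpart of Theorem 3.

**Theorem 9.** *Assume (1) and $\beta>\beta^*$. A randomized polynomial-time algorithm outputs $I_B$ and $J_B$ with probability $1-o(1)$, uniformly over all additive patterns and all placements with sides in $[k/2,2k]$. The exponent of its running time depends on $\alpha,\beta,\gamma,\nu$.*

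To see the role of the pattern, take $(\nu,\gamma,\alpha)=(3/2,1/5,1/4)$, where $\beta^*=5/6$. The cycle test with $\eta=\gamma$ handles $W=0$ for $\beta>33/40$. The histogram test with $h=\Theta(L)$ handles $W=\Omega(L)$ for $\beta>3/4$. Neither extreme can therefore give the tight lower bound. As $\beta$ approaches $5/6$, the ratio $R/L$ in Theorem 3 approaches the scale $m^{-1/6}=(m/n)^{1/3}$.

## 5. CONCLUSION

Under the scaling (1), polynomial-time algorithms and low-degree lower bounds for implanted additive biclusters meet at $\beta^*$. For a fixed alphabet and $n\ge m^{1+\epsilon}$, estimators of logarithmic degree cannot improve the order $\sqrt{m\log m}$. We have not treated the boundary $\beta=\beta^*$, and our hard instances have random sides concentrated around $k$. It also remains open to derive the lower bounds by reduction from a standard average-case problem.

## 6. APPENDIX: THE DEFERRED PROOFS

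For $\gamma>0$, put $r_0=\beta_3/\alpha$. This is the average of $1+1/\gamma$ and $s$ with weights $s\gamma$ and $\nu-1$. Hence
$$s-1<1+1/\gamma\le r_0\le s.\tag{5}$$

**Proof of Lemma 2.** Put $d=\lfloor r\rfloor$ and $\lambda=r/(d+1-r)>1$. We first show that
$$\max(a+b,2b)\le e\le\min\{r(a+b),\ db+\lambda a\}.\tag{6}$$
Only the last bound is not immediate. Suppose that $b'$ non-root columns have degree greater than $d$. Let $e'$ count the edges at these columns, together with those at $o$ if $o$ is a column. Put $\Delta=e'-db'\ge b'$. Since $e'\le r(a+b')$,
$$\Delta\le ra+(r-d)b'\le ra+(r-d)\Delta.$$
Thus $\Delta\le\lambda a$ and $e\le db+\Delta\le db+\lambda a$.

Let $\Sigma(a,b,e)=xa+yb+ze$. The lower and upper bounds in (6) are piecewise linear, with breaks at $b=a$ and $b=\lambda a$, respectively. When $d=1$, they force $b\le\lambda a$ and meet at $b=\lambda a$. Every solution of (6) is therefore a nonnegative combination of
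$$(1,1,2),\quad(1,0,1),\quad(1,\lambda,(d+1)\lambda),\quad(1,0,r),$$
together with $(0,1,2)$ and $(0,1,d)$ if $d\ge2$. We check that $\Sigma\le0$ on each.

First, $\Sigma(1,1,2)=4u+\eta-\nu-1$. If $u\le1/2$, then $\eta=0$ and this is nonpositive. Otherwise it is nonpositive because $\beta'<\beta_2$ and $\eta=\min(\gamma,2u-1)$.

When $\eta>0$, this inequality and $\eta\le2u-1$ give $3\eta\le\nu-1$. So $x\le y$ in all cases. Using $(d+1)\lambda=r(1+\lambda)$, we obtain
$$\Sigma(1,0,1)\le\tfrac12\Sigma(1,1,2),\qquad \Sigma(1,0,r)\le\frac{\Sigma(1,\lambda,(d+1)\lambda)}{1+\lambda}.$$

Next, for an integer $2\le t\le r$, the inequalities $t\alpha\le\beta'<\beta_1$ give
$$\Sigma(0,1,t)=2(\beta'-t\alpha)-\big(1-(t-1)\gamma\big)<0.$$

It remains to check $(1,\lambda,(d+1)\lambda)$. If $\eta>0$, then $u>1/2>\alpha$, so $r>2$. Now $\Sigma(0,1,2)=2u-1+z<0$ forces $z<0$. Hence
$$\Sigma(1,\lambda,(d+1)\lambda)\le\Sigma(1,\lambda,2\lambda)=\Sigma(1,1,2)+(\lambda-1)\Sigma(0,1,2)\le0.$$
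If $\eta=0$, direct substitution gives
$$(d+1-r)\,\Sigma(1,\lambda,(d+1)\lambda)=\gamma(d+1)(r-1)-\nu(d+1-r)-r.$$
When $\gamma d\le1$, the first term is at most $(d+1)(r-1)/d\le r$, which suffices. When $\gamma d>1$, we have $d+1\ge s$, while $d\le r<r_0\le s$. Thus $d+1=s$, and the right side equals $(r-r_0)(s\gamma+\nu-1)<0$. ■

**Proof of Lemma 8.** By Lemma 5, we may assume $\beta\le\beta_1$. Taking $d=s$ gives $\beta\le s\alpha$.

We also have $u\le1/2$. Otherwise $\beta>2\alpha$, and (5) gives $\gamma u>\alpha$. If $\gamma\ge1$, then $\beta>2\alpha\ge\beta_1$. If $\gamma<1$, then $u=\gamma u+(1-\gamma)u>\alpha+(1-\gamma)/2$, and again $\beta>\beta_1$.

*A graph with no dense part.* Choose integers $a\ge s$ and $b$ such that $r'=sb/(a+b)$ lies in $(r_0,\beta/\alpha)$. By (5), $s-1<r'<s$ and $b\ge a$. Take rows $0,\dots,a-1$ and columns $0,\dots,b-1$. Join column $j$ to the $s$ cyclically consecutive rows starting at $\lfloor ja/b\rfloor$. This graph is connected and has a cycle.

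Weight edge $ij$ by the length of $[i,i+1)\cap[ja/b,(j+1)a/b)$. The weights sum to $1$ at each row and to $a/b$ at each column.

Every finite connected graph has connected finite covers of arbitrarily large girth, a standard consequence of the residual finiteness of free groups. Let $G$ be such a cover with girth greater than $\beta/(\beta-\alpha r')$, and lift the weights to $G$.

In a subgraph with $a'$ rows and $b'$ columns, the weights show that at most $a'b/a$ columns have full degree $s$. Its number of edges is therefore at most
$$(s-1)b'+\min(b',a'b/a)\le r'(a'+b').$$
Here we bounded the minimum by the average with coefficients $r'-s+1$ and $s-r'$.

Let $\operatorname{cyc}(C)$ be the cycle rank of a graph $C$, and define
$$\phi(C)=\beta v(C)-\alpha e(C),\qquad P(C)=2\phi(C)-\nu a(C)-b(C)+\gamma\operatorname{cyc}(C).$$
Both are additive over components. Every connected $C\subseteq G$ satisfies
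$$\phi(C)\ge\beta,\quad\text{strictly if $C$ has an edge.}\tag{7}$$
For a tree this follows from $\beta>\alpha$. Otherwise it follows from $\phi(C)\ge(\beta-\alpha r')v(C)$ and the girth. Also, columns form a fraction $r'/s$ of the vertices of $G$, and $e(G)=r'v(G)$. Thus
$$P(G)=2\phi(G)+\gamma+\frac{v(G)}s(r'-r_0)(s\gamma+\nu-1)>\beta.$$

*The template.* Put $\tau=\min(2\alpha,\beta)$. Let $H$ be a minimal connected subgraph of $G$ with $P(H)>\tau$. A single vertex has $P\le2\beta-1\le\tau$, so $H$ has an edge. It has no bridge, since splitting at a bridge would give $P(H)\le2\tau-2\alpha\le\tau$.

A bipartite graph $C$ has exactly $L^{\operatorname{cyc}(C)}$ labelings with zero sum at every vertex. Let $\Xi$ consist of those labelings of $H$ that vanish on no edge. Since $H$ has no bridge,
$$|\Xi|\ge(1-e(H)/L)L^{\operatorname{cyc}(H)},$$
and $L\to\infty$. Two labelings that agree on $Z$ differ by a zero-sum labeling of $H-Z$. We may therefore take
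$$\kappa(Z)=\gamma\big(\operatorname{cyc}(H)-\operatorname{cyc}(H-Z)\big).$$
All effects cancel, so the template fits every $B$.

Choose any root, and let $e(F)\ge1$. If $Z$ is empty, then $X(F,Z)=\beta-\phi(F)<0$ by (7). Otherwise, obtain $H'$ and $F'$ from $H$ and $F$ by deleting $Z$ and $U$. Substitution in (4) gives
$$X(F,Z)=\beta-P(H)+P(H')-\phi(F').$$
Each component $C$ of $H'$ has $P(C)\le\tau$ by minimality. Since $H$ is connected, $C$ contains an endpoint of an edge of $Z$, and so meets $F'$. By (7), $\phi(F'\cap C)\ge\beta$.

Each component thus contributes at most $\tau-\beta\le0$ to $P(H')-\phi(F')$. The root ensures that there is at least one component. Hence $X(F,Z)\le\tau-P(H)<0$. Applying Lemma 6 with a row root and then a column root finds $I_B$ and $J_B$. ■
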